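# HOW WEAK CAN A PREFERENCE FOR SIMPLICITY BE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent predicts a binary sequence using a theory that maximizes log likelihood minus complexity, chosen from a countable set that contains the truth. We characterize the lists of complexities that guarantee the optimal long-run payoff, however they are assigned to (history-dependent) theories. Let $K(x)$ be the sum of $e^{-C(t)}$ over theories of complexity $C(t)\le x$. The usual sufficient condition, Kraft's inequality, requires $K$ to be bounded. In Gilboa and Samuelson's model with a common error rate, the exact condition for optimality in expectation is $K(x)=o(x^2)$. The exact condition for almost sure optimality is the convergence of an entropy-like series. If $K(x)\ge x^{2+\delta}$ for some $\delta>0$ and all large $x$, some assignment almost surely leads the agent to the worse prediction in all but finitely many periods, even though the truth is her simplest theory. When error rates are unrestricted, the critical growth of $K$ is linear.

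## 1 Introduction

Gilboa and Samuelson [3, 4] (hereafter GS) show that an agent who ranks theories by fit alone learns nothing, while one who also prefers simple theories learns to predict. In a deterministic world the faintest such preference will do, since it is needed only to break ties. In a random world the agent must sometimes give up fit for the sake of simplicity.

How much must she be willing to give up? Must her distaste for complexity be strong enough to amount to a Bayesian prior? This paper answers these questions for the additive criterion, log likelihood minus complexity.

### 1.1 The Price of Complexity

**Example 1:** Ann, Ben and Cleo predict each morning whether a ferry will sail. Each of their theories names an outcome after every history and gives it probability $0.9$. One of these theories is true, so the best possible success rate is $0.9$ and the worst is $0.1$.

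Ann names theories by binary strings. Ben uses pairs of strings, perhaps a program and its input, and Cleo uses triples. All three charge $\log 2$ per bit, and none charges for marking where a string ends. Each day, each uses the theory with the greatest log likelihood net of this charge.

Our results show that Ann's success rate converges almost surely to $0.9$, whichever theories her strings name. Ben's pairs can be matched with theories so that his success rate returns arbitrarily close to $0.1$ infinitely often. Cleo's triples can be matched so that, from some day on, she always predicts the less likely outcome. ■

None of the three is covered by the standard theory of minimum description length, which assumes Kraft's inequality $\sum_t e^{-C(t)}\le1$ (Barron and Cover [1]). Under this inequality, Poland and Hutter [9] show that the expected total squared prediction error is finite, and Hutter [7] proves convergence in total variation. Li, Mao, Teng and Yang [8] extend the first result to approximate maximization. They also show that an approximate maximizer can fail, among all computable theories, if prefix complexity is multiplied by any factor below one. Such a factor makes the partial Kraft sums grow exponentially. Our thresholds lie in the range of polynomial growth, about which these results are silent.

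Two other contributions are related. Brinda and Klusowski [2] bound estimation risk without Kraft's inequality, using sums that depend on the candidate distributions. Zhu and Srebro [10] find the worst-case effect of rescaling a prefix code in i.i.d. classification. We seek necessary and sufficient conditions on the complexities alone, with no assumption of independence or stationarity.

### 1.2 Results

Section 3 considers the uniform-error model of GS. The partial Kraft sums may diverge at any subquadratic rate, and at no other, if the expected payoff is to be optimal in every language. We also give the exact condition for almost sure optimality. Both conditions are independent of the error rate. When the sums grow like $x^r$ with $0<r<2$, the worst-case expected loss over $N$ periods has order $(N\log N)^{r/2}$.

Section 4 allows theories to announce arbitrary probabilities. The critical rate then falls from quadratic to linear.

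The main work lies in the counterexamples. In Example 4 of GS, finitely many simple theories take turns misleading the agent. We borrow this device, but our rivals start far behind the truth. The problem is to bring enough of them to the front quickly enough.

### 1.3 Implications

GS set the additive criterion aside, on the grounds that accumulating evidence will swamp a fixed penalty. They use instead a preference for stability, or a penalty proportional to the sample size. It follows from [9] that a fixed penalty works if it comes from a prior. Our results show how much further the preference for simplicity can be weakened. They also show that slightly beyond this point the agent's payoff can be the lowest possible, and hence worse than that of tossing a coin.

## 2 The Model

### 2.1 The Environment

In each period $n\ge0$ the agent observes a history $h_n=(y_0,\dots,y_{n-1})$ and predicts $y_n\in\{0,1\}$. We suppress the predetermined covariates of GS. Let $H$ be the set of histories. A *theory* is a function $t:H\to[0,1]$, whose *forecast* $t(h_n)$ is the probability that $y_n=1$. It induces a measure $\Pr_t$ on sequences, and its likelihood $L(t,h)$ is the probability it gives to $h$.

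The data are generated by a theory $d$. Probabilities and expectations refer to $d$ unless otherwise indicated, and logarithms are natural. Fix $\varepsilon\in(0,1/2)$. The theories with *uniform errors* form the set
$$D_\varepsilon=\{t : t(h)\in\{\varepsilon,1-\varepsilon\}\text{ for all }h\}.$$

The agent predicts the outcome that her current theory considers more likely, randomizing equally if it forecasts $1/2$. Let $p_n$ be the conditional probability that she is right. Her average payoff and cumulative loss are
$$P_N=\frac1N\sum_{n<N}p_n,\qquad R_N=\sum_{n<N}\big[\max\{d(h_n),1-d(h_n)\}-p_n\big].$$
In $D_\varepsilon$, a theory *dissents* when its forecast differs from that of $d$, and the agent *errs* when she uses a dissenting theory. Each error adds $1-2\varepsilon$ to $R_N$.

### 2.2 Choosing Theories

A *complexity profile* is a sequence $0\le c_1\le c_2\le\cdots$ tending to infinity. A *language* is a sequence $t_1,t_2,\dots$ of distinct theories, with complexities $C(t_i)=c_i$. After history $h$ the agent chooses a maximizer of
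$$\log L(t,h)-C(t),\tag{1}$$
breaking ties in favor of the lowest index. This is criterion (11) of [3], with the coefficient on complexity absorbed into $C$. Gilboa and Schmeidler [5] axiomatize it. The *Kraft sums* of the profile are
$$K(x)=\sum_{i:\,c_i\le x}e^{-c_i}.$$

A profile is *reliable* in a set $D$ of theories if $R_N/N\to0$ almost surely, for every language drawn from $D$ and every $d$ in that language. It is *reliable in mean* if, in all these cases, $ER_N/N\to0$. When $P_N$ converges almost surely to a constant, that constant is the long-run payoff in the sense of GS. A profile that is reliable in $D_\varepsilon$ thus earns exactly $1-\varepsilon$.

## 3 Uniform Errors

### 3.1 The Threshold

Let $\psi(a)=a\log(2+1/a)$, with $\psi(0)=0$.

**Proposition 1** *Fix $\varepsilon\in(0,1/2)$ and a complexity profile.*

*[1.1] The profile is reliable in mean in $D_\varepsilon$ if and only if $K(x)=o(x^2)$.*

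*[1.2] The profile is reliable in $D_\varepsilon$ if and only if*
$$\sum_{j\ge0}\psi\!\left(\frac{K(2^j)}{4^j}\right)<\infty.\tag{2}$$
*Both equivalences hold under any rule for breaking ties.*

Why the square? The intuition is as follows. A rival of complexity $x$ overtakes the truth with probability at most of order $e^{-x}$. If it does, it causes a bounded expected number of errors. Hence $K(x)$ measures the total harm that rivals of complexity up to $x$ can do. Their effect on the average payoff depends on how soon they can do it.

To overtake the truth, such a rival must dissent on the order of $x$ times. In $D_\varepsilon$ all dissents point the same way: each is a bet on the outcome that the truth considers surprising. The rival therefore expects on the order of $x$ more surprises than the truth does. But over $N$ periods, the number of surprises typically strays from its mean by only $\sqrt N$. Rivals of complexity $x$ thus do little harm until $N$ is of order $x^2$, and by then $o(x^2)$ errors are negligible.

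The logarithm in (2) reflects atypical histories. Suppose $K(x)=ax^2$ with $a$ small. The rivals then need a run of luck to be numerous enough to matter. The same luck can bring them to the front sooner, by a factor of order $\log(1/a)$, when fewer errors suffice to spoil the average. For example, if $K(x)$ has order $x^2/[\log x\,(\log\log x)^s]$, the profile is always reliable in mean, but it is reliable only if $s>2$.

### 3.2 Beyond the Threshold

All the counterexamples needed for Proposition 1 use a single set of theories. Let $d^*$ always forecast $1-\varepsilon$, and let
$$T^*=\{d^*\}\cup\{t\in D_\varepsilon: t(h)=\varepsilon\text{ for all but finitely many }h\}.$$
The truth says that the ferry service will continue, and every rival says that it will eventually be withdrawn. Each of these theories is computable, and every history is perfectly fitted by one of them. Their average log likelihoods converge. Thus $T^*$ satisfies both Assumption 4 and the hypothesis of Proposition 11 in [3].

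Call a language *admissible* if it enumerates $T^*$ with $t_1=d^*$.

**Proposition 2** *Fix a complexity profile, and let $d^*$ generate the data.*

*[2.1] If (2) fails, some admissible language gives $\liminf P_N=\varepsilon$ almost surely.*

*[2.2] If $\limsup K(x)/x^2>0$, some admissible language gives $\liminf EP_N<1-\varepsilon$.*

*[2.3] If $K(x)/x^2\to\infty$, some admissible language gives $EP_N\to\varepsilon$. If $K(x)\ge x^{2+\delta}$ for some $\delta>0$ and all large $x$, then in this language the agent almost surely errs in all but finitely many periods.*

The rivals work in cohorts. In each period the members with the lowest scores dissent, while the rest imitate the truth. The dissenters hold only a small share of the cohort's likelihood-weighted mass. The total mass is therefore nearly conserved, while it gradually concentrates on fewer members. Those who overtake the truth then wait, and mislead the agent one at a time.

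### 3.3 The Cost of a Weak Preference

Below the threshold, a weaker preference for simplicity means slower learning. We write $f\asymp g$ if $f/g$ is eventually bounded away from zero and infinity.

**Proposition 3** *Let $K(x)\asymp x^r$, with $0<r<2$. For every language in $D_\varepsilon$ and every $d$ in that language,*
$$ER_N=O\big((N\log N)^{r/2}\big).$$
*For some admissible language and $d=d^*$, we have $\limsup ER_N/(N\log N)^{r/2}>0$.*

We can now return to Example 1. There are $\binom{\ell+r-1}{r-1}2^\ell$ lists of $r$ binary strings with total length $\ell$. Charging $\log2$ per bit therefore gives $K(x)\asymp x^r$. Ann's profile is reliable, with worst-case expected loss of order $\sqrt{N\log N}$. Ben's falls under Proposition 2.1, and Cleo's under Proposition 2.3.

## 4 Unrestricted Errors

Suppose now that rivals can be more confident than the truth, as well as less. Some can then bet against surprises while others bet on them. The bets cancel in the aggregate, and rivals of complexity $x$ can arrive in time of order $x$.

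**Proposition 4** *Let theories be arbitrary elements of $[0,1]^H$.*

*[4.1] A profile is reliable in mean if and only if $K(x)=o(x)$.*

*[4.2] A profile is reliable if and only if $\sum_jK(2^j)/2^j<\infty$. If this series diverges, some language with $t_1=d=d^*$ gives $\liminf P_N=\varepsilon$ almost surely.*

Sufficiency here is essentially a truncation of the bound in [9]. The converse shows that this truncation cannot be improved in general. In particular, Ann's guarantee depends on the errors being uniform.

Figure 1 compares the conditions for the profiles with $c_i=\log i+\gamma\log\log i$ for large $i$. These have $K(x)\asymp x^{1-\gamma}$ when $\gamma<1$.

| Property | Holds if and only if |
|---|---|
| $e^{-C}$ is proportional to a prior | $\gamma>1$ |
| Reliable with unrestricted errors | $\gamma>0$ |
| Reliable with uniform errors | $\gamma>-1$ |

Figure 1: Thresholds for $c_i=\log i+\gamma\log\log i$.

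## 5 Discussion

### 5.1 Growing Penalties

Proposition 11 of [3] considers the criterion $\frac1n\log L(t,h_n)-\alpha C(t)$. For every complexity function, its payoff approaches $1-\varepsilon$ as $\alpha\to0$. One might hope to attain $1-\varepsilon$, with no restriction on the profile, by letting $\alpha$ decline over time. An elementary example shows that no schedule does so.

**Example 2:** Fix positive numbers $\alpha_n\to0$, and let $f(n)=(\sup_{k\ge n}\alpha_k)^{-1/2}$. For a finite set $J$ of periods, let $t_J$ forecast $1-\varepsilon$ in these periods and $\varepsilon$ in all others. List $d^*$ first, followed by the $t_J$ in increasing order of $\sum_{k\in J}2^k$. Set $C(d^*)=C(t_\varnothing)=0$, and otherwise $C(t_J)=f(1+\max J)$. Let $d^*$ generate the data.

In period $n$, a theory $t_J$ with $n\in J$ loses to $t_{J\cap[0,n)}$. Hence the agent errs unless she chooses $d^*$. Some $t_J$ fits $h_n$ perfectly at a penalty of at most $\alpha_nf(n)\to0$. Its advantage over $d^*$ in average log likelihood converges almost surely to $\varepsilon\log\frac{1-\varepsilon}{\varepsilon}>0$. Thus $P_N\to\varepsilon$ almost surely. ■

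### 5.2 Bayesianism

GS observe that a simplicity order can be read as a ranking by prior probability. Once simplicity is traded against fit, the two ideas separate. If $K$ is unbounded, $e^{-C}$ is an improper prior. In $D_\varepsilon$ every likelihood is at least $\varepsilon^n$, so the posterior remains improper after every history. Ann cannot form a Bayesian forecast from her weights. She nevertheless earns the optimal payoff by following her single best theory.

### 5.3 Language

Our positive results hold in every language, while the negative results construct one. We do not claim that failure occurs in any given programming language. The rivals we construct also react to the history, as the model of GS allows. We leave open the exact threshold when forecasts may depend only on the date.

## 6 Appendix: Proofs

Put
$$\rho=\frac{1-\varepsilon}{\varepsilon},\qquad\beta=\log\rho,\qquad b=2\sqrt{\varepsilon(1-\varepsilon)}<1.$$
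The *weight* of $t_i$ in period $n$ is $v_i(n)=e^{-c_i}L(t_i,h_n)/L(d,h_n)$. The agent chooses a theory of maximal weight, which exists because $c_i\to\infty$. Let $I_0=\{i:c_i\le1\}$ and, for $j\ge1$, $I_j=\{i:2^{j-1}<c_i\le2^j\}$.

We use two standard inequalities. A nonnegative martingale starting at $w$ ever exceeds $1$ with probability at most $w$ (Ville). If a martingale $X$ starts at $0$ and each increment conditionally lies in an interval of length one, then $\Pr(\max_{n\le N}X_n\ge s)\le e^{-2s^2/N}$ for $s>0$ (the maximal form of Hoeffding's inequality [6]).

### 6.1 Upper Bounds

Let $u_i(n)=e^{C(d)}v_i(n)$. The agent can choose $t_i$ only if $u_i(n)\ge1$. Let $\tau_i$ be the first such period. Evaluating forecasts at $h_n$, define
$$g_i(n)=1-\sqrt{d\,t_i}-\sqrt{(1-d)(1-t_i)},\qquad G_i=\sum_ng_i(n)\mathbf 1\{u_i(n)\ge1\}.$$
The first lemma localizes to an event a pairwise bound of the kind used in [8], where the telescoping argument also appears.

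**Lemma 1** *For arbitrary theories, and any event $F\subset\{\tau_i<\infty\}$ determined by $h_{\tau_i}$,*
$$E[G_i\mathbf 1_F]\le e^{C(d)-c_i}\Pr\nolimits_{t_i}(F).$$

**Proof.** We have $E[\sqrt{u_i(n+1)}\mid h_n]=\sqrt{u_i(n)}\,(1-g_i(n))$. Telescoping from $\tau_i$ gives
$$E[G_i\mid h_{\tau_i}]\le E\Big[\sum_{n\ge\tau_i}\sqrt{u_i(n)}\,g_i(n)\,\Big|\,h_{\tau_i}\Big]\le\sqrt{u_i(\tau_i)}\le u_i(\tau_i).$$
Multiply by $L(d,h_{\tau_i})$ and sum over the stopped histories in $F$. ■

**Lemma 2** *In $D_\varepsilon$, let $M_j(N)$ count the errors made before period $N$ using theories indexed by $I_j$. Let $\Gamma=e^{C(d)}/(1-b)$ and $\kappa=(1-2\varepsilon)^2/(32\beta^2)$. Then $EM_j(N)\le\Gamma K(2^j)$. If $j\ge1$ and $2^j\ge4C(d)$, then also*
$$EM_j(N)\le\big(\Gamma K(2^j)+N\big)e^{-\kappa4^j/N}.$$

**Proof.** A dissent has $g_i(n)=1-b$. Hence
$$(1-b)M_j(N)\le\sum_{i\in I_j}G_i\mathbf 1\{\tau_i<N\},$$
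and Lemma 1 gives the first bound.

Call an outcome a *surprise* if $d$ gave it probability $\varepsilon$. Let $X_n$ be the number of surprises before period $n$, minus $\varepsilon n$. Put $s=(1-2\varepsilon)2^j/(8\beta)$, so that $2s^2=\kappa4^j$. Since $X$ is a martingale under $d$,
$$\Pr\Big(\max_{n\le N}X_n\ge s\Big)\le e^{-\kappa4^j/N}.\tag{3}$$

Fix $i\in I_j$, and let $Z_n$ count the dissents of $t_i$ before period $n$. Each dissent raises $\log u_i$ by at most $\beta$, and $c_i-C(d)\ge2^j/4$. Hence $(1-2\varepsilon)Z_{\tau_i}\ge2s$ whenever $\tau_i$ is finite.

Under $t_i$, the process $X_n-(1-2\varepsilon)Z_n$ is a martingale whose increments have conditional range one. On $F_i=\{\tau_i<N,\ X_{\tau_i}<s\}$, it falls below $-s$. Thus $\Pr_{t_i}(F_i)\le e^{-\kappa4^j/N}$.

Outside the event in (3), we have $(1-b)M_j(N)\le\sum_{i\in I_j}G_i\mathbf 1_{F_i}$, and we apply Lemma 1. On that event, we use $M_j(N)\le N$. ■

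**Proof of sufficiency in Proposition 1.** Let $\bar a_j=K(2^j)/4^j$ and
$$\phi(a,\lambda)=\min\{\Gamma a\lambda,\ (\Gamma a\lambda+1)e^{-\kappa\lambda}\}.$$
The second bound of Lemma 2 applies to all but finitely many $j$. Hence, under any tie-breaking rule,
$$\frac{ER_{4^k}}{4^k}\le O(4^{-k})+\sum_{j\ge0}\phi(\bar a_j,4^{j-k}).\tag{4}$$

We claim that
$$\sum_{l\in\mathbb Z}\phi(a,4^l)=O(\psi(a))\quad\text{uniformly in }a\ge0.\tag{5}$$
For $a>0$, write $\Lambda=\log(2+1/a)\ge\log2$. The terms with $4^l\le\Lambda/\kappa$ sum to at most $4\Gamma a\Lambda/(3\kappa)$. The others sum to at most
$$\Gamma a\sum_{l\in\mathbb Z}4^le^{-\kappa4^l}+\sum_{l\ge0}e^{-4^l\Lambda}\le O(a)+2e^{-\Lambda}=O(a).$$
This proves (5).

Suppose $\bar a_j\to0$, and reindex the sum in (4) by $l=j-k$. Each term tends to zero as $k\to\infty$ and is dominated by $\phi(\sup_j\bar a_j,4^l)$. By (5) and dominated convergence, $ER_{4^k}/4^k\to0$.

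If (2) holds, then (4) and (5) give $\sum_kER_{4^k}/4^k<\infty$, so $R_{4^k}/4^k\to0$ almost surely. Both conclusions extend to all $N$ because $R_N$ is nondecreasing. ■

**Proof of the upper bound in Proposition 3.** By Lemma 2, the $j$ with $4^j\le(2/\kappa)N\log N$ contribute $O((N\log N)^{r/2})$. For the others, write $\lambda=4^j/N$ and use $K(2^j)=O(N\lambda)$. For large $N$ they contribute $O(N\sum\lambda e^{-\kappa\lambda})$. The sum runs over a geometric sequence above $(2/\kappa)\log N$, so this contribution is $O(1)$. ■

**Proof of sufficiency in Proposition 4.** The loss from using $t_i$ in period $n$ is at most $2|d-t_i|$. The usual comparison of total variation and Hellinger distance gives $(d-t_i)^2\le2g_i(n)$.

Except with probability $(2/e)^N$, we have $L(d,h_N)\ge e^{-N}$. In that case every theory chosen before period $N$ has complexity at most $C(d)+N$. The Cauchy–Schwarz inequality then gives
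$$(R_N/N)^2\le8Y_N/N,\qquad\text{where }Y_N=\sum_{i:\,c_i\le C(d)+N}G_i.$$
By Lemma 1, $EY_N\le e^{C(d)}K(C(d)+N)$. If $K(x)=o(x)$, it follows that $ER_N/N\to0$. If $\sum_jK(2^j)/2^j<\infty$, then $Y_{2^j}/2^j\to0$ almost surely. The Borel–Cantelli lemma and monotonicity then give $R_N/N\to0$ almost surely. ■

### 6.2 Building a Language

From now on $d=d^*$, so outcomes are independent and equal $0$ with probability $\varepsilon$. For a finite set $\Pi\supset\{\varepsilon,1-\varepsilon\}$ of forecasts, let $T(\Pi)$ consist of $d^*$ and all $t:H\to\Pi$ that equal $\varepsilon$ at all but finitely many histories. Thus $T^*=T(\{\varepsilon,1-\varepsilon\})$.

Reserve the index $1$ and indices $1<i_0<i_1<\cdots$ with $e^{-c_{i_k}}\le2^{-k}$. Call the other indices *free*, and let $W_j$ be the sum of $e^{-c_i}$ over free $i\in I_j$. Then
$$K(2^j)\le3+\sum_{k\le j}W_k.\tag{6}$$

A *cohort* is a finite set of free indices. A *plan* prescribes its members' forecasts during a finite interval of periods, its *window*, as a function of the outcomes observed within that window. Members enter the window with weights $e^{-c_i}\le1$. A member *qualifies* when its weight under the plan first exceeds $1$.

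**Lemma 3** *Take disjoint cohorts whose plans use forecasts in $\Pi$ and have disjoint windows. There are an enumeration of $T(\Pi)$ with $t_1=d^*$, and events $\Omega_s$ with $\Pr(\Omega_s)\le2^{1-s}$, such that the following holds outside $\Omega_s$. If at least $Q$ members of some cohort have qualified by the start of period $s$, the agent uses a theory forecasting $\varepsilon$ in every period $n$ with $s\le n<Q$.*

**Proof.** Give the free indices distinct dates $\nu_i\ge2$. If $i$ belongs to a cohort, let $\nu_i$ exceed both the size of that cohort and the end of its window.

The *pool* in period $n$ is the finite set of qualified indices with $n<\nu_i$. Its *leader* is the lowest index among its members of maximal weight. Define $t_i(h_n)$ for free $i$ by induction on $n$, using the first rule that applies:

(a) If $n\ge\nu_i$, forecast $\varepsilon$.

(b) If $n=\nu_i-1$ and $h_n$ consists of zeros, forecast $1-\varepsilon$.

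(c) If $i$ is in the pool, forecast $\varepsilon$ if it is the leader and $1-\varepsilon$ otherwise.

(d) If $i$ belongs to a cohort and $n$ is in its window, follow the plan.

(e) Otherwise, forecast $1-\varepsilon$.

Plans depend only on outcomes, so these rules do not alter who qualifies or when.

The *expiry date* of a theory in $T(\Pi)\setminus\{d^*\}$ is the least $\nu\ge0$ such that it forecasts $\varepsilon$ at all histories of length at least $\nu$. By (a) and (b), $t_i$ has expiry date $\nu_i$, so these theories are distinct. Each date belongs to finitely many theories. It belongs to at least one, and to at least two if it is $2$ or more. The unused theories can therefore be listed as $f_0,f_1,\dots$, with $f_k$ expiring by date $k$. Set $t_{i_k}=f_k$.

Let $\Omega_s$ be the event that $h_s$ consists of zeros, or that some $f_k$ with $k>s$ ever has weight above $1$. By Ville's inequality, $\Pr(\Omega_s)\le\varepsilon^s+2^{-s}\le2^{1-s}$.

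Suppose that $\Omega_s$ does not occur and that $s\le n<Q$. The $Q$ qualifiers are still in the pool. A pool member's weight changes only when it leads, and at most $n$ indices have led so far. Hence some pool member has weight above $1$, and so does the chosen theory.

This excludes $d^*$, the $f_k$ with $k>s$, and every free index that has neither qualified nor expired. The chosen theory has therefore expired or is in the pool. In the latter case it is the leader. In either case it forecasts $\varepsilon$. ■

### 6.3 Plans with Uniform Errors

A dissent multiplies a weight by a factor $\xi$, which equals $\rho$ with probability $\varepsilon$ and $1/\rho$ otherwise. Thus $E\xi=1$, $\operatorname{Var}\xi\le\rho$ and $E\sqrt\xi=b$.

A *climb* with ceiling $\theta$ and share $q\in(0,1]$ proceeds as follows. Call a member *active* if its weight is at most $\theta$. In each period, order the active members by increasing weight, breaking ties by index. The shortest initial segment holding at least a share $q$ of the active weight dissents. All other members forecast $1-\varepsilon$.

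**Lemma 4** *Let the weights start in $[\theta e^{-y},\theta]$, with total $W$. After $m$ periods of a climb, let $V$ be the total weight and $U$ the active weight. Then no weight exceeds $\rho\theta$, and*
$$EV=W,\qquad EV^2\le(W^2+2\rho\theta^2m)e^{2\rho q^2m},\qquad EU\le We^{y/2-(1-b)qm}.$$

**Proof.** Only active members dissent, which gives the bound $\rho\theta$. The total weight $V_n$ is a martingale, and the dissenters weigh at most $qV_n+\theta$. Hence
$$EV_{n+1}^2\le(1+2\rho q^2)EV_n^2+2\rho\theta^2,$$
and iteration gives the second moment bound.

Let $\Phi_n$ be the sum of $\sqrt{\theta v_i}$ over active members. The ratio $\sqrt{\theta v}/v$ decreases in $v$, and the dissenters are the lightest active members. They therefore hold at least a share $q$ of $\Phi_n$. Thus $E\Phi_{n+1}\le(1-(1-b)q)E\Phi_n$. Finally, $\Phi_0\le e^{y/2}W$ and $U\le\Phi_m$. ■

**Lemma 5** *There is a constant $\Gamma'$, depending only on $\varepsilon$, with the following property. Let the weights start in $[e^{-y},1]$, with $y\ge1$ and total $W\ge m$. Then some $m$-period plan yields at least $W/(2\rho)$ qualifiers, except with probability at most $\Gamma'(y^2/m+e^{-y/2})$.*

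**Proof.** Put $q=y/((1-b)m)$. We may assume $2\rho q^2m\le1$, since otherwise the claim is trivial for large $\Gamma'$. Then $q\le1$. Climb with ceiling $1$ and share $q$. Lemma 4 gives $EU\le We^{-y/2}$ and
$$\operatorname{Var}(V)/W^2\le(1+2\rho/m)e^{2\rho q^2m}-1=O(y^2/m).$$
By the Markov and Chebyshev inequalities, $U\le W/4$ and $V\ge3W/4$, except with the stated probability. The qualifiers then weigh at least $W/2$ in total and at most $\rho$ each. ■

The next lemma produces the logarithm in (2). For a single gamble with success probability of order $1/z$, it multiplies the number of qualifiers by $z$ and divides the time needed by $\log z$.

**Lemma 6** *Let $A=4\rho/(1-b)^2$, and let $x$ exceed a constant depending only on $\varepsilon$. Consider a cohort with complexities in $(x/2,x]$ and total weight $W\ge1$. Suppose that the number $z$ and the integer $m$ satisfy*
$$64\le z\le x^3,\qquad Ax^2/\log z\le m\le zW.$$
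*Then some $3m$-period plan yields at least $zW/(2\rho)$ qualifiers with probability at least $1/(16\rho z)$.*

**Proof.** There are three stages of $m$ periods each. Members who are given no instruction forecast $1-\varepsilon$. Note that $m\ge Ax^2/(3\log x)$.

*Stage 1.* Climb with $\theta=1/(4\rho^2z)$ and $q=x/((1-b)m)$. For large $x$, we have $q\le1$ and the weights start in $[\theta e^{-x},\theta]$. Moreover, $2\rho q^2m\le\frac12\log z$ and $2\rho\theta^2m\le W^2$. Lemma 4 gives
$$EV^2\le2\sqrt z\,W^2\le zW^2/4,\qquad EU\le We^{-x/2}\le W/4.$$
Retain only the members whose weights exceed $\theta$. Their total weight is $Y=V-U$. Continue only on the event $F=\{W/4\le Y<zW\}$, for which
$$E[Y\mathbf 1_F]\ge\frac{3W}4-\frac W4-\frac{EV^2}{zW}\ge\frac W4.\tag{7}$$

*Stage 2.* All retained members dissent until their total weight is at least $zW$, or the stage ends. Call the first case success, and let $Y'$ be their final total weight.

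Condition on a first stage in $F$. Then $EY'=Y$ and $Y'\le\rho zW$. On failure, $Y'=Y\xi_1\cdots\xi_m<zW$. Hence, for large $x$,
$$E[Y';\text{ failure}]\le\sqrt{zWY}\,b^m\le2\sqrt z\,b^mY\le Y/2.$$
The conditional probability of success is thus at least $Y/(2\rho zW)$. By (7), the unconditional probability is at least $1/(8\rho z)$. On success, each retained weight has been multiplied by $Y'/Y\in(1,4\rho z]$, and so lies in $(\theta,1]$.

*Stage 3.* Apply Lemma 5 to the retained members, with $y=\sqrt x$ and total weight $Y'\ge zW\ge m$. For large $x$, we have $\theta\ge e^{-y}$, and the failure probability is at most $1/2$. ■

### 6.4 Lower Bounds

Write $a_j=W_j/4^j$, and call $j$ *eligible* if $W_j\ge1$. Fix an integer $B\ge2$. For eligible $j$, let $z_j$ be the least $z\ge64$ with
$$z\log z\ge32\rho AB/a_j.$$
Let $m_j$ be the least power of $4$ that is at least $A4^j/\log z_j$.

For large eligible $j$ we have $z_j\le8^j$, and so $m_j\to\infty$. Also $m_j<4A4^j/\log z_j$, which gives $z_jW_j\ge8\rho Bm_j$. Lemma 6 therefore applies to the free indices in $I_j$, with $x=2^j$ and window $[m_j,4m_j)$. It gives
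$$\Pr(\text{at least }4Bm_j\text{ qualify by period }4m_j)\ge\frac1{16\rho z_j}.\tag{8}$$

**Proof of Proposition 2.1.** The function $\psi$ is increasing and subadditive, and $\psi(4^{-k}a)\le(1+2k)4^{-k}\psi(a)$. By (6), the failure of (2) thus implies $\sum_j\psi(a_j)=\infty$. The ineligible $j$ contribute a finite amount.

If $z_j>64$, then $z_j\log z_j=32\rho AB/a_j$. This gives $2+1/a_j\le z_j^2$, and hence $1/z_j\ge\psi(a_j)/(64\rho AB)$. Since otherwise $1/z_j=1/64$, the sum of $1/z_j$ over eligible $j$ diverges.

Any two windows are identical or disjoint. If $m_{j+k}=m_j$ with $k\ge1$, then
$$\log z_{j+k}\ge A4^{j+k}/m_j>4^{k-1}\log z_j.$$
Among the cohorts sharing a window, the sum of $1/z_j$ is thus at most three times its first term. Keep only the first cohort for each window. The sum still diverges.

For $B=2,3,\dots$ in turn, select finitely many of the kept cohorts with $\sum1/z_j\ge1$, taking their values of $j$ and their windows beyond all those already used. Apply Lemma 3 to the resulting collection.

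The events in (8) depend on disjoint windows and so are independent. By the two Borel–Cantelli lemmas, almost surely infinitely many of them occur, and only finitely many $\Omega_s$ do. Hence, for arbitrarily large $B$, the agent errs throughout some interval $[4m_j,4Bm_j)$, and $P_{4Bm_j}\le\varepsilon+1/B$. Since $P_N\ge\varepsilon$ always, the result follows. ■

**Proof of Proposition 2.2 and the lower bound in Proposition 3.** Take $B=2$ and any infinite set of large eligible $j$ with distinct windows. Lemma 3 and (8) give an admissible language in which, for these $j$,
$$ER_{8m_j}\ge4(1-2\varepsilon)m_j\left(\frac1{16\rho z_j}-2^{1-4m_j}\right).\tag{9}$$

If $\limsup K(x)/x^2>0$, then (6) lets us choose the $j$ with $a_j$ bounded away from zero. The $z_j$ are then bounded, and (9) proves Proposition 2.2.

If $K(x)\asymp x^r$ with $0<r<2$, then (6) lets us choose the $j$ with $W_j\asymp2^{rj}$. For these, $z_j\asymp2^{(2-r)j}/j$ and $m_j\asymp4^j/j$. The right side of (9) has order $2^{rj}\asymp(m_j\log m_j)^{r/2}$. ■

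**Proof of Proposition 2.3.** Cut the free indices into consecutive cohorts, the $k$th having total weight in $[8\rho2^k,8\rho2^k+1]$. Let $x_k$ be its greatest complexity. Then $K(x_k-1)=O(2^k)$, so $x_k^2=o(2^k)$.

Apply Lemma 5 in the window $[2^k,2^{k+1})$, with $y=\max\{x_k,k\}$, and then apply Lemma 3. The agent errs throughout $[2^{k+1},2^{k+2})$, except with probability
$$O\big((x_k^2+k^2)2^{-k}+e^{-k/2}\big).$$
This tends to zero, so $EP_N\to\varepsilon$. If $K(x)\ge x^{2+\delta}$ for large $x$, then $x_k=O(2^{k/(2+\delta)})$. The exceptional probabilities are then summable, and the Borel–Cantelli lemma completes the proof. ■

**Proof of necessity in Proposition 1.** For our tie-breaking rule, necessity follows from Propositions 2.1 and 2.2. For any other rule, use the same languages.

In the situation of Lemma 3, the leader in each period $n\in[s,Q)$ has weight above $1$ and dissents. If $y_n=0$, its new weight exceeds $\rho$. It then strictly outweighs every other pool member, including new entrants, whose weights are at most $\rho$. Every maximizer in period $n+1$ is thus either this theory or an expired one, and all of them dissent.

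Hence each zero in $[s,Q-1)$ forces an error before period $Q$. In both constructions $Q\ge2s$. By Hoeffding's inequality, there are at least $\varepsilon Q/4$ such zeros, except with probability exponentially small in $Q$. Both failures therefore persist. ■

**Proof of necessity in Proposition 4.** Take $\Pi=\{0,\varepsilon,1-\varepsilon,1\}$. We first describe a *split*. Let the weights start in $[e^{-x},1]$, with total $W$, and let $m\ge x/\varepsilon$. Call a member active if its weight is in $(0,1]$, and let $U$ be the current active weight.

In each period, choose a set of active members with weight $Z\in[\varepsilon U,\varepsilon U+1]$. These forecast $0$, the other active members forecast $1$, and the rest forecast $1-\varepsilon$. Depending on the outcome, the total weight changes by
$$Z/\varepsilon-U\ge0\qquad\text{or}\qquad(U-Z)/(1-\varepsilon)-U\ge-2.$$
Each active weight either vanishes or is multiplied by a factor in $(e^\varepsilon,1/\varepsilon]$. After $m$ periods no member is active, and so at least $\varepsilon(W-2m)$ have qualified.

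Fix $B\ge2$. For eligible $j$, use the free indices in $I_j$ as a cohort, and now put
$$m_j=\lceil1/\varepsilon\rceil2^j,\qquad W_j^*=(2+3B/\varepsilon)m_j.$$
Let $k$ be the least nonnegative integer with $W_j(1-\varepsilon)^{-k}\ge W_j^*$. Then
$$(1-\varepsilon)^k\ge\min\{1,W_j/(2W_j^*)\}.\tag{10}$$
For large $j$, it follows that $k\le m_j$ and $e^{-2^{j-1}}(1-\varepsilon)^{-k}\le1$.

In the window $[m_j,3m_j)$, let all members forecast $1$ for $k$ periods. With probability $(1-\varepsilon)^k$, all these outcomes are $1$. The weights then lie in $[e^{-2^j},1]$ and total at least $W_j^*$. A split of $m_j$ periods now yields at least $3Bm_j$ qualifiers.

Suppose $\sum_jK(2^j)/2^j=\infty$. By (6), the sum of $W_j/2^j$ diverges over the eligible $j$ of some parity, and hence so does the sum of the probabilities in (10). The windows for these $j$ are disjoint. For $B=2,3,\dots$ in turn, select finitely many further such cohorts whose success probabilities sum to at least one. Lemma 3 and the Borel–Cantelli lemmas give $\liminf P_N=\varepsilon$ almost surely, as in Proposition 2.1.

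Finally, suppose $\limsup K(x)/x>0$. By (6), there are infinitely many $j$ of one parity with $W_j/2^j$ bounded away from zero. Use these cohorts, with $B=2$. The probabilities in (10) are bounded away from zero, and Lemma 3 gives $\limsup_jER_{6m_j}/(6m_j)>0$. ■

## References

[1] Andrew R. Barron and Thomas M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

[2] W. D. Brinda and Jason M. Klusowski. Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. arXiv:1712.10087, 2018.

[3] Itzhak Gilboa and Larry Samuelson. Preferring simplicity. Working Paper 4-09, Foerder Institute for Economic Research, 2009. Numbered statements of GS refer to this version.

[4] Itzhak Gilboa and Larry Samuelson. Subjectivity in inductive inference. *Theoretical Economics*, 7(2):183–215, 2012.

[5] Itzhak Gilboa and David Schmeidler. Simplicity and likelihood: An axiomatic approach. *Journal of Economic Theory*, 145:1757–1775, 2010.

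[6] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] Marcus Hutter. Discrete MDL predicts in total variation. arXiv:0909.4588, 2009.

[8] Qian Li, Xinyu Mao, Shang-Hua Teng, and Guangxu Yang. Prediction under imperfect compression: A theory of approximate MDL. arXiv:2606.04834, 2026.

[9] Jan Poland and Marcus Hutter. Asymptotics of discrete MDL for online prediction. *IEEE Transactions on Information Theory*, 51(11):3780–3795, 2005.

[10] Xiaohan Zhu and Nathan Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110, 2025.
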